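# CONVERGENCE RANGE AND ITERATION COUNT OF AN INEXACT ADMM FOR NONLINEAR COMPLEMENTARITY PROBLEMS WITH NONCOMMUTING SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact alternating direction method of multipliers of He, Lei, Shi and Vong for complementarity problems with matrix $A=H+V$, when the nonlinearity is a $d$-Lipschitz gradient of a convex function. Their theorem needs symmetric positive definite $H,V$, the bound $\lambda_{\min}(A)>d$, and a penalty $\rho$ larger than $\|A\|/2$. Assuming that $A+A^T$ is positive definite and the steps are well defined, we prove linear convergence for $\rho\ge 2d$ and $\rho>\chi$, where $\chi$ measures how far $HV$ is from being symmetric positive semidefinite. For commuting symmetric positive definite $H,V$, a refined condition is necessary and sufficient. For $\rho\ge\max\{2\chi,4d\}$ we bound the number of iterations, and the bound has the exact worst-case order when $H,V$ are symmetric positive definite. For five-point convection–diffusion problems on a square, with Lipschitz diffusion coefficients and constant velocity, $\chi$ is bounded independently of the mesh size $h$, and a penalty of order $h^{-1}$ gives $O(h^{-1}\log(1/\varepsilon))$ iterations.

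*Mathematics Subject Classification.* 90C33, 65F10, 65K15.

*Key words and phrases.* Inexact alternating direction method, nonlinear complementarity problem, noncommuting splitting, iteration complexity.

## 1. Introduction

Obstacle problems, seepage through porous media and the pricing of American options all lead, after discretization, to complementarity problems. We consider the nonlinear complementarity problem (NCP)

$$u\ge0,\qquad Au+\phi(u)\ge0,\qquad u^T[Au+\phi(u)]=0,\qquad A=H+V\in\mathbb R^{n\times n}.\tag{1}$$

On a plane grid of size $h$, the matrices $H$ and $V$ contain the differences in the two directions, and their shifted systems are tridiagonal.

Zhang, Zhang and Ye [15] exploited this structure in an inexact alternating direction method of multipliers (ADMM) for linear problems. He, Lei, Shi and Vong [6] treated (1), replacing the main ADMM subproblem by one alternating direction implicit (ADI) sweep. Further variants appear in [7]. Let $\rho$ be the effective penalty. Theorem 3.1 of [6] gives convergence if $H,V$ are symmetric positive definite (SPD), $\phi$ acts componentwise with $0\le\phi_i'\le d$, and

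$$\lambda_{\min}(A)>d,\qquad \rho(A-dI)-H^2-V^2\succ0.\tag{2}$$

The first inequality excludes the dam problem tested in [6]. The second forces $\rho>\|A\|/2$, which is of order $h^{-2}$. No rate is stated.

General ADMM theory applies in two special cases.

If $H,V$ are SPD and commute, the method is a linearized proximal ADMM with the symmetric proximal matrix $HV/\rho$. Methods of this type are analyzed in [3, 5, 10]. With variable coefficients, however, $HV$ is in general not symmetric.

If $H,V$ are SPD and $\phi\equiv b$, the method is the direct three-block ADMM, with penalty $1/\rho$, for

$$\min\ \tfrac12x_1^TH^{-1}x_1+\tfrac12x_2^TV^{-1}x_2\quad\text{subject to}\quad x_1+x_2+x_3=b,\quad x_3\ge0.\tag{3}$$

Three-block ADMM can fail [2], and Xu and Wang [13] recently found a periodic orbit for a problem of the form (3). The guarantees in [1, 9, 11] bound the penalty by a multiple of a strong convexity modulus. Here the moduli are $1/\|H\|$ and $1/\|V\|$, so conditions of that kind again require $\rho$ of order $h^{-2}$.

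We replace the sizes of $H$ and $V$ by a quantity $\chi(HV)$, defined in (9), which vanishes for commuting SPD matrices. Under assumptions (A1) and (A2) below, which require neither symmetry nor commutativity, we prove the following.

- The method converges linearly if $\rho>\chi(HV)$ and $\rho\ge2d$. This contains the theorem of [6]. For commuting SPD matrices we find the exact convergence range.
- If $\rho\ge\max\{2\chi(HV),4d\}$, an explicit iteration bound holds. For SPD matrices its order is $\max\{\rho/\lambda_{\min}(A),\lambda_{\max}(A)/\rho\}$, the order known for ADMM with exact solves [3, 4], and we give a matching lower bound.
- For five-point schemes on a square with Lipschitz diffusion and constant convection, the admissible penalties include a half-line independent of $h$, and order $h^{-1}$ iterations suffice. Without convection, every penalty allowed by (2) needs at least order $h^{-2}$ iterations in the worst case.

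The proofs start from the usual ADMM energy identity. The way successive differences are absorbed follows the idea behind the factor $3/4$ of He, Ma and Yuan [5]. We estimate the nonsymmetric term over the whole trajectory by Parseval's identity, as in the theory of integral quadratic constraints [8]. For the iteration bound we test the error equation against later iterates, an elementary form of the multiplier idea of Zames and Falb [14]. For earlier work on noncommutative ADI without constraints, see Widlund [12].

Section 2 recalls the method, Section 3 contains the convergence analysis, and Section 4 applies it to grid problems.

## 2. The inexact method

Let $\beta,\mu>0$ and $\rho=\beta\mu^2$. We assume throughout:

**(A1)** $A+A^T$ is positive definite, and $H+\rho I$, $V+\rho I$ are nonsingular.

**(A2)** $\phi=\nabla\Phi$ for a convex $\Phi:\mathbb R^n\to\mathbb R$, and $\phi$ has Lipschitz constant at most $d$.

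Both hold in the setting of [6]. We write $\langle v,v'\rangle=\bar v^Tv'$ and $\|v\|_A^2=\operatorname{Re}\langle v,Av\rangle$. Unmarked norms are Euclidean.

We allow any nonempty closed convex constraint set $\mathcal C$, with projection $\Pi_{\mathcal C}$ and normal cone $N_{\mathcal C}$. By strong monotonicity there is a unique $u^*\in\mathcal C$ with

$$-Au^*-\phi(u^*)\in N_{\mathcal C}(u^*).\tag{4}$$

Put $\lambda^*=(Au^*+\phi(u^*))/\mu$. For $\mathcal C=\mathbb R^n_+$, problem (4) is (1), and the following is the algorithm of [6].

**Algorithm 1: Inexact ADMM.** Given $u^0,w^0,\lambda^0$, compute for $k=0,1,\dots$

$$\begin{aligned}
(H+\rho I)u^{k+1/2}&=-Vu^k+\mu\lambda^k+\rho w^k-\phi(u^k),\\
(V+\rho I)u^{k+1}&=-Hu^{k+1/2}+\mu\lambda^k+\rho w^k-\phi(u^k),\\
w^{k+1}&=\Pi_{\mathcal C}\big(u^{k+1}-\lambda^k/(\beta\mu)\big),\\
\lambda^{k+1}&=\lambda^k+\beta\mu(w^{k+1}-u^{k+1}).
\end{aligned}$$

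Set $y^k=-\lambda^k/(\beta\mu)$ and $y^*=-\lambda^*/(\beta\mu)$, and write $\Delta v^k=v^k-v^{k-1}$. For $k\ge1$, the last two steps are equivalent to $u^k=w^k+\Delta y^k$ together with

$$w^k\in\mathcal C,\qquad y^k\in N_{\mathcal C}(w^k).\tag{5}$$

We call a starting point *admissible* if (5) also holds for $k=0$. Every iterate with $k\ge1$ is an admissible starting point. So is the zero vector when $\mathcal C=\mathbb R^n_+$.

Dividing $H,V,\phi$ by $\rho$ reduces the iteration for $(u^k,w^k,y^k)$ to the case $\rho=1$. Eliminating the half step then gives

$$(I+H)(I+V)u^k=HVu^{k-1}+w^{k-1}-y^{k-1}-\phi(u^{k-1}).\tag{6}$$

Define the errors

$$e^k=u^k-u^*,\qquad f^k=w^k-u^*,\qquad g^k=y^k-y^*,\qquad p^k=\phi(u^k)-\phi(u^*).$$

For $\rho=1$ and $k\ge1$, substituting $u^k=w^k+\Delta y^k$ in (6) yields

$$e^k=f^k+\Delta g^k,\tag{7}$$

$$Ae^k+HV\Delta e^k+\Delta f^k+g^k+p^{k-1}=0.\tag{8}$$

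Conversely, any sequence satisfying (5), (7) and (8) is generated by Algorithm 1.

## 3. Convergence analysis

For a real matrix $W$, define

$$\chi(W)=\max_{v\in\mathbb C^n\setminus\{0\}}\frac{|\langle v,Wv\rangle|-\operatorname{Re}\langle v,Wv\rangle}{\|v\|_A^2}.\tag{9}$$

This number vanishes exactly when $W$ is symmetric positive semidefinite. For SPD matrices $H,V$, therefore, $\chi(HV)=0$ if and only if $HV=VH$. To estimate $\chi$ we use

$$|\langle P,Q\rangle|-\operatorname{Re}\langle P,Q\rangle\le\tfrac12\|P-Q\|^2,\tag{10}$$

which follows from $2|\langle P,Q\rangle|\le\|P\|^2+\|Q\|^2$.

Our first result concerns the convergence range.

**Theorem 3.1.** *Assume* (A1) *and* (A2).

(a) *If*

$$\chi\Big(HV+\frac{\rho(\rho-2d)}4I\Big)<\rho,\tag{11}$$

*then $(u^k,w^k,\lambda^k)$ converges R-linearly to $(u^*,u^*,\lambda^*)$ from every starting point. In particular, this holds if*

$$\rho>\chi(HV)\quad\text{and}\quad\rho\ge2d.\tag{12}$$

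(b) *Let $H,V$ be SPD and $\mathcal C=\mathbb R^n_+$. For convergence from every starting point and for every $\phi$ satisfying* (A2), *it is necessary that*

$$2\rho d<\lambda_{\min}\big((\rho I+2H)(\rho I+2V)\big).\tag{13}$$

*If $HV=VH$, this condition is also sufficient.*

The eigenvalues in (13) are real and positive, because the matrix is a product of two SPD matrices.

To count iterations, let $\ell$ be the smallest eigenvalue of $(A+A^T)/2$. Choose $L$ and $\sigma\ge1$ such that, for real $v,v'$,

$$\|Xv\|^2\le L\|v\|_A^2\quad(X=A,H,H^T,V),\qquad|\langle v',Av\rangle|\le\sigma\|v'\|_A\|v\|_A.\tag{14}$$

When $H,V$ are SPD we take $L=\lambda_{\max}(A)$ and $\sigma=1$. Put

$$K=\max\Big\{\frac\rho\ell,\frac L\rho\Big\},\qquad D_k=\|f^k\|^2+\|g^k\|^2,\qquad E_k=D_k+\frac K\rho\|e^k\|_A^2.$$

By (7), $D_k$ and $D_{k-1}$ also control $\|e^k\|$.

**Theorem 3.2.** *Assume* (A1), (A2) *and $\rho\ge\max\{2\chi(HV),4d\}$. From every admissible starting point,*

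$$D_k\le8\cdot2^{-k/(1300\,\sigma K)}E_0,\qquad k\ge0.$$

**Theorem 3.3.** *Let $H,V$ be SPD, $\mathcal C=\mathbb R^n_+$, and let $\rho>0$ be arbitrary. There are a constant $\phi$ and an admissible starting point with $0<E_0\le5D_0$ such that*

$$\sqrt{D_k}\ge(1-2k/K)\sqrt{D_0},\qquad k\ge0.$$

Thus, for each SPD pair and each penalty in the range of Theorem 3.2, the worst-case number of iterations needed to reach $D_k\le E_0/20$ lies between $K/4$ and an absolute multiple of $K$. We have not optimized the constant $1300$.

Dividing $H,V,\phi$ by $\rho$ divides $\ell$, $L$, $d$, $\chi(HV)$ and the left side of (11) by $\rho$. It leaves $\sigma,K,D_k,E_k$ unchanged. **We therefore take $\rho=1$ in the two lemmas and the three proofs below.**

**Lemma 3.4.** *Let the starting point be admissible, and put $s^k=\Delta f^k+\Delta g^k$ and $\delta^k=e^k-f^k$. For $i,k\ge0$, the numbers $\langle f^k,g^k\rangle$ and $\langle e^k,p^k\rangle$ are nonnegative, and*

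$$\langle f^i,g^k\rangle\le\langle f^i,g^i\rangle+\langle f^k,g^k\rangle,\qquad\langle e^i,p^k\rangle\le\langle e^i,p^i\rangle+\langle e^k,p^k\rangle,\tag{15}$$

$$\|p^k\|^2\le d\langle e^k,p^k\rangle,\qquad\|\Delta f^{k+1}\|^2+\|\Delta g^{k+1}\|^2\le\|s^{k+1}\|^2.\tag{16}$$

*For $N\ge1$,*

$$\sum_{k=1}^N\|\Delta e^k\|^2\le4\sum_{k=1}^N\|s^k\|^2+2\|\delta^0\|^2-2\|\delta^N\|^2,\tag{17}$$

$$\frac{D_N}2+\sum_{k=1}^N\Big[\|e^k\|_A^2+\langle e^k,HV\Delta e^k\rangle+\tfrac12\|s^k\|^2+\langle f^k,g^k\rangle+\langle e^k,p^{k-1}\rangle\Big]=\frac{D_0}2.\tag{18}$$

*Proof.* The function $\Psi(v)=\Phi(u^*+v)-\Phi(u^*)-\langle\phi(u^*),v\rangle$ is convex and nonnegative, with $\Psi(0)=0$ and $\nabla\Psi(e^k)=p^k$. Hence $0\le\Psi(e^i)\le\langle e^i,p^i\rangle$ and

$$\langle e^i-e^k,p^k\rangle\le\Psi(e^i)-\Psi(e^k)\le\langle e^i,p^i\rangle.$$

The same argument applies to the function equal to $-\langle y^*,v\rangle$ on $\mathcal C-u^*$ and to $+\infty$ elsewhere. It is nonnegative by (4), and has the subgradient $g^k$ at $f^k$ by (5). This proves the sign statements and (15).

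The first inequality in (16) is the standard cocoercivity of a Lipschitz convex gradient. The second follows from monotonicity of $N_{\mathcal C}$.

For $k\ge1$, (7) gives $\delta^k=\Delta g^k$. Hence $\|\delta^k\|\le\|s^k\|$ and $\Delta e^k=s^k-\delta^{k-1}$. Summing $\|\Delta e^k\|^2\le2\|s^k\|^2+2\|\delta^{k-1}\|^2$ gives (17).

Finally, (7) gives

$$\langle e^k,\Delta f^k+g^k\rangle=\tfrac12(D_k-D_{k-1})+\tfrac12\|s^k\|^2+\langle f^k,g^k\rangle.$$

Taking the inner product of (8) with $e^k$ and summing gives (18). ∎

The term containing $HV$ in (18) does not telescope when $HV$ is nonsymmetric. The next lemma bounds its sum.

**Lemma 3.5.** *For any real matrix $W$ and real vectors $e^0,\dots,e^N$,*

$$\sum_{k=1}^N\langle e^k,W\Delta e^k\rangle\ge-\chi(W)\sum_{k=0}^N\|e^k\|_A^2-\langle e^0,We^0\rangle.$$

*Proof.* For $|\zeta|=1$, put $v(\zeta)=\sum_{k=0}^N\zeta^ke^k$. By (9),

$$\operatorname{Re}\big[(1-\zeta)\langle v,Wv\rangle\big]\ge\operatorname{Re}\langle v,Wv\rangle-|\langle v,Wv\rangle|\ge-\chi(W)\|v\|_A^2.$$

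Average over the unit circle. The mean of the left side is $\langle e^0,We^0\rangle+\sum_{k=1}^N\langle e^k,W\Delta e^k\rangle$, and the mean of $\|v\|_A^2$ is $\sum_{k=0}^N\|e^k\|_A^2$. ∎

**Proof of Theorem 3.1.** (a) After one step we may assume that the starting point is admissible. Put $\alpha=\frac14-\frac d2$ and $W=HV+\alpha I$, so that $\chi(W)<1$. By (16),

$$\langle e^k,p^{k-1}\rangle=\langle e^{k-1},p^{k-1}\rangle+\langle\Delta e^k,p^{k-1}\rangle\ge-\frac d4\|\Delta e^k\|^2.$$

Also, $\frac\alpha2\|e^N\|^2\le\frac18\|e^N\|^2\le\frac14\|f^N\|^2+\frac14\|\delta^N\|^2$. Together with (17), these give

$$\begin{aligned}
\frac{D_N}2+\sum_{k=1}^N\Big[\tfrac12\|s^k\|^2+\langle e^k,p^{k-1}\rangle\Big]
&\ge\frac\alpha2\Big(\sum_{k=1}^N\|\Delta e^k\|^2+\|e^N\|^2\Big)-\frac14\|\delta^0\|^2\\
&=\alpha\sum_{k=1}^N\langle e^k,\Delta e^k\rangle+\frac\alpha2\|e^0\|^2-\frac14\|\delta^0\|^2.
\end{aligned}$$

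Let $F_k=D_k+\|e^k\|^2$, and let $C$ denote constants independent of $N$ and of the starting point. Insert the last estimate in (18) and apply Lemma 3.5 to $W$. We obtain

$$(1-\chi(W))\sum_{k=1}^N\|e^k\|_A^2\le CF_0.$$

Thus $\sum_k\|e^k\|^2\le CF_0$, and the same holds for $p^k$. Returning to (18) gives $\sum_k\|s^k\|^2\le CF_0$. Now (16), (7) and (8) give the same bound for $f^k$ and $g^k$. Hence $\sum_{k\ge0}F_k\le CF_0$, with $C>1$.

This estimate can be restarted at any index. The tails $S_k=\sum_{j\ge k}F_j$ therefore satisfy $S_k\le C(S_k-S_{k+1})$, and

$$F_k\le S_k\le C(1-1/C)^kF_0.$$

If $\alpha\ge0$, the triangle inequality gives $\chi(HV+\alpha I)\le\chi(HV)$. So (12) implies (11).

(b) Let $2d_0$ be the smallest eigenvalue of $(I+2H)(I+2V)$, with a real unit eigenvector $v$. If (13) fails, then $0<d_0\le d$. Take $\phi(u)=d_0u+\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $u^*=0$ and $y^*=-\mathbf 1$. The sequence

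$$f^k=0,\qquad g^k=(-1)^kv,\qquad e^k=2(-1)^kv\tag{19}$$

satisfies (7). It satisfies (5), because $w^k=0$ and $y^k\le0$. The left side of (8) is $(-1)^k(2A+4HV+I-2d_0I)v=0$. Algorithm 1 thus has an orbit of period two.

If $H,V$ commute, $W$ is symmetric. Then $\chi(W)<1$ is equivalent to $A+2W\succ0$. Since

$$2(A+2W)=(I+2H)(I+2V)-2dI,$$

conditions (11) and (13) coincide. ∎

**Proof of Theorem 3.2.** We have $\chi(HV)\le\frac12$ and $d\le\frac14$. From $\|v\|_A^2\le\|v\|\|Av\|$ and (14) we get $\|v\|_A^2\le L\|v\|^2$. Hence $\ell\le L$, $K\ge1$, and

$$\|v\|,\ \|Av\|\le\sqrt K\|v\|_A,\qquad\|HVv\|\le K^{3/2}\|v\|_A,\qquad|\langle v',HVv\rangle|\le K\|v'\|_A\|v\|_A.\tag{20}$$

The main task is to prove $\sum_k\|g^k\|^2=O(\sigma KE_0)$. Estimating (8) directly would give $O(K^3E_0)$. We instead bound a moving average of $g^k$, and then compare $g^k$ with that average.

*Step 1: energy bounds.* By (16), $\frac34\langle e^{k-1},p^{k-1}\rangle\ge3\|p^{k-1}\|^2$. Therefore

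$$\langle e^k,p^{k-1}\rangle\ge\tfrac14\langle e^{k-1},p^{k-1}\rangle-\tfrac1{12}\|\Delta e^k\|^2.$$

Use this, (17) and Lemma 3.5 in (18). Since $\|\delta^0\|^2\le2E_0$, we find

$$\begin{aligned}
\frac{D_N}2+\sum_{k=1}^N\Big[\tfrac12\|e^k\|_A^2&+\tfrac16\|s^k\|^2+\langle f^k,g^k\rangle+\tfrac14\langle e^{k-1},p^{k-1}\rangle\Big]\\
&\le\frac{D_0}2+\Big(K+\frac12\Big)\|e^0\|_A^2+\frac16\|\delta^0\|^2\le2E_0.
\end{aligned}\tag{21}$$

Every term on the left is nonnegative. Write $[v]=(\sum_{k\ge1}\|v^k\|^2)^{1/2}$, and put $R=\sqrt{KE_0}$ and $q^k=HVe^k+f^k$. From (7), (16), (20) and (21),

$$[e],\ [Ae],\ [p]\le2R,\qquad[f]\le2R+\sqrt{12E_0}\le6R,\qquad[q]\le2KR+6R\le8KR.\tag{22}$$

Equation (8) reads

$$-g^k=Ae^k+p^{k-1}+\Delta q^k.\tag{23}$$

In particular $[g]<\infty$, so all series below converge absolutely.

*Step 2: the moving average.* Let $M=\lceil K\rceil\le2K$ and $\tilde g^k=M^{-1}\sum_{J=1}^Mg^{k+J}$. The last term of (23) telescopes in this average. Thus

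$$[\tilde g]\le[Ae]+[p]+\frac2M[q]\le20R.\tag{24}$$

*Step 3: comparison with later iterates.* Fix $1\le J\le M$ and put $U^k=\sum_{j=1}^Je^{k+j}$. By (7), $g^k-g^{k+J}=\sum_{j=1}^Jf^{k+j}-U^k$. With (23) this gives

$$\begin{aligned}
\sum_{k\ge1}\langle g^k-g^{k+J},g^k\rangle
={}&\sum_{j=1}^J\sum_{k\ge1}\Big[\langle f^{k+j},g^k\rangle+\langle e^{k+j},p^{k-1}\rangle+\langle e^{k+j},Ae^k\rangle\Big]\\
&+\sum_{k\ge1}\langle U^k,\Delta q^k\rangle.
\end{aligned}\tag{25}$$

By (14), (15) and (21), the double sum is at most $J(4+16+4\sigma)E_0\le48\sigma R^2$.

For the last sum, set $\eta_k=K\|e^k\|_A+\sqrt K\|f^k\|$. By (20), $|\langle v,q^k\rangle|\le\eta_k\|v\|_A$ for every $v$. The definition of $E_0$, (21) and (22) give

$$\eta_0\le\sqrt2R,\qquad\Big(\sum_{k\ge1}\eta_k^2\Big)^{1/2}\le8K\sqrt{E_0},\qquad\|U^1\|_A\le2\sqrt{JE_0}\le2\sqrt2R.$$

Summation by parts now yields

$$\sum_{k\ge1}\langle U^k,\Delta q^k\rangle=\sum_{k\ge1}\langle e^{k+1}-e^{k+J+1},q^k\rangle-\langle U^1,q^0\rangle\le32R^2+4R^2.$$

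So (25) is at most $84\sigma R^2$. Averaging over $J$ gives $[g]^2\le[g][\tilde g]+84\sigma R^2$. By (24),

$$[g]^2\le[\tilde g]^2+168\sigma R^2\le568\sigma R^2.$$

*Step 4: restarting.* Combining this with (21) and (22), we have

$$\sum_{k\ge1}E_k\le(568\sigma+36+4)R^2\le608\sigma KE_0.$$

Let $N_0=\lceil1216\sigma K\rceil\le1300\sigma K$. Some index in $\{1,\dots,N_0\}$ satisfies $E_k\le E_0/2$. Restarting there and repeating, we obtain indices $k_i\le iN_0$ with $E_{k_i}\le2^{-i}E_0$.

Given $k$, take $i=\lfloor k/N_0\rfloor$. Estimate (21), started at $k_i$, gives $D_k\le4E_{k_i}\le8\cdot2^{-k/N_0}E_0$. ∎

**Proof of Theorem 3.3.** Suppose first that $K=1/\ell$. Take $\phi\equiv-A\mathbf 1$, so that $u^*=\mathbf 1$ and $y^*=0$. The matrix

$$T=(I+H)^{-1}(I+HV)(I+V)^{-1}=\tfrac12\big[I+(I+H)^{-1}(I-H)(I-V)(I+V)^{-1}\big]$$

has norm at most one. Choose a real $v$ with $Av=\ell v$ and $\|(I+V)v\|=1$, and set

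$$g^k=0,\qquad e^k=f^k=(I+V)^{-1}T^k(I+V)v.$$

Then (7) and (8) hold. Since $\|f^k\|\le1$, we have $w^k\ge0$, so (5) holds too. Moreover,

$$(I-T)(I+V)v=(I+H)^{-1}Av,$$

and this vector has norm at most $\ell\|v\|$. Hence $\|f^k-v\|\le k\ell\|v\|$, which gives $\sqrt{D_k}\ge(1-k/K)\sqrt{D_0}$. Here $E_0=2D_0$.

Suppose next that $K=L$, and put $t=\max\{\|H\|,\|V\|\}\ge K/2$. The singular matrix $(tI-H)(tI-V)$ has a real unit null vector $v$. Take $\phi\equiv\mathbf 1$, so that $u^*=0$ and $y^*=-\mathbf 1$, and set

$$f^k=0,\qquad g^k=\Big(\frac t{1+t}\Big)^kv,\qquad e^k=-\frac{g^k}t.$$

Conditions (5) and (7) hold, and the left side of (8) equals $t^{-2}(tI-H)(tI-V)g^k=0$. Finally, $D_0=1$, $E_0\le1+K^2/t^2\le5$, and $\sqrt{D_k}\ge1-k/t\ge1-2k/K$. ∎

**Remark 1 (comparison with [6]).** For SPD $H,V$, condition (2) implies (12). Indeed, (10) and (2) give, for complex $v\ne0$,

$$|\langle Hv,Vv\rangle|-\operatorname{Re}\langle Hv,Vv\rangle\le\|Hv\|^2+\|Vv\|^2<\rho\|v\|_A^2.$$

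Thus $\chi(HV)<\rho$. For a unit eigenvector $v$ of $A$ with eigenvalue $a=\|A\|>d$, condition (2) also gives

$$\rho(a-d)>\|Hv\|^2+\|Vv\|^2\ge a^2/2\ge2d(a-d).$$

Hence $\rho>2d$ and $\rho>\|A\|/2$.

**Remark 2 (the constants in (12)).** The factor $2$ cannot be lowered: take $H=V=tI$ with $t\to0$ in (13). Under (A1), the factor $1$ in front of $\chi(HV)$ cannot be lowered either. For $n=\rho=1$, $H=t>\frac12$, $V=-\frac12$ and $\phi\equiv1$, the sequence (19) is an orbit, while $\chi(HV)=t/(t-\frac12)\to1$ as $t\to\infty$.

For noncommuting SPD pairs we do not determine the best factor, and we do not claim that (11) is necessary. That factor is positive, however. Theorem 2.1 of [13] gives an orbit of period $66$ of three-block ADMM with unit penalty for an instance of (3) with $n=2$. Under the substitution $x_1=-Hu^{k-1/2}$, $x_2=-Vu^k$, $x_3=\lambda^k$, with multiplier $-w^k$, it is an orbit of Algorithm 1 with $\beta=\mu=1$.

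## 4. Examples

The examples below are analytical. The only numerical values quoted are those of [6].

**Example 1.** In all three test problems of [6], $H$ and $V$ are commuting SPD Kronecker products, so (13) is sufficient for convergence.

The first two have $d=1$ and $d=2$, with $\lambda_{\min}(A)\ge16$. Since $(\rho I+2H)(\rho I+2V)\succ2\rho A$, Algorithm 1 converges linearly for every $\rho>0$. The third is the dam problem, with $d=1$, which violates (2). Theorem 3.1 covers it for every $\rho\ge2$, on every mesh.

Table 2 of [6] reports $82,157,310,622,1255,2551$ iterations as $h$ is repeatedly halved. This agrees with the order $h^{-1}$ proved next.

**Example 2.** On the unit square, with Dirichlet data, consider the operator

$$-(a_1v_x)_x-(a_2v_y)_y+c_1v_x+c_2v_y.$$

Here $1\le a_i(x,y)\le\bar a$, and $c_1,c_2$ are constants with $|c_i|\le c$. Let $h=1/(m+1)$ with $m\ge1$. Choose $\omega$ such that, within the closed square,

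$$|a_1(x,y+h)-a_1(x,y)|\le\omega h,\qquad|a_2(x+h,y)-a_2(x,y)|\le\omega h.$$

With $v_0=v_{m+1}=0$, define

$$(Gv)_{i+1/2}=\frac{v_{i+1}-v_i}h,\qquad(Bv)_{i+1/2}=\frac{v_{i+1}+v_i}2,\qquad0\le i\le m.$$

Then $\|G\|\le2/h$, $\|B\|\le1$ and $8\le\lambda_{\min}(G^TG)\le\pi^2$. The matrix $-G^TB=B^TG$ is the skew-symmetric central difference. Let subscripts $1,2$ denote action in the $x$ and $y$ directions, and sample $a_i$ at edge midpoints. The five-point scheme has

$$H=G_1^T(a_1G_1-c_1B_1),\qquad V=G_2^T(a_2G_2-c_2B_2).$$

Both have positive definite symmetric part, so (A1) holds for all $\rho>0$.

**Proposition 4.1.** *For these matrices, $\chi(HV)\le2\bar a(\omega^2+c^2)$ and $\ell\ge16$. Condition* (14) *holds with $L=2(2\sqrt{\bar a}/h+c)^2$ and $\sigma=1+c$.*

*Proof.* We have

$$\|v\|_A^2=\|\sqrt{a_1}G_1v\|^2+\|\sqrt{a_2}G_2v\|^2\ge\|G_1v\|^2+\|G_2v\|^2\ge16\|v\|^2.$$

Both $\|Hv\|$ and $\|H^Tv\|$ are at most $(2\sqrt{\bar a}/h+c)\|\sqrt{a_1}G_1v\|$, and the corresponding bound holds for $V$. This gives $L$. The convection part of $\langle v',Av\rangle$ has modulus at most $c(\|G_1v'\|+\|G_2v'\|)\|v\|$, which gives $\sigma$.

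For complex $v$, put $Z_1=a_1G_1v+c_1B_1v$ and $Z_2=a_2G_2v-c_2B_2v$. The operators $G,B$ and their transposes commute when they act in different directions. Hence

$$\langle v,HVv\rangle=\langle G_1^TZ_1,G_2^TZ_2\rangle=\langle G_2Z_1,G_1Z_2\rangle.$$

Let $\xi=G_1G_2v$, a function on the grid cells. The discrete product rule gives

$$\begin{aligned}
G_2Z_1&=\tilde a_1\xi+r_1,&r_1&=a_1'B_2G_1v+c_1B_1G_2v,\\
G_1Z_2&=\tilde a_2\xi+r_2,&r_2&=a_2'B_1G_2v-c_2B_2G_1v.
\end{aligned}$$

Here $\tilde a_i\in[1,\bar a]$ and $a_i'\in[-\omega,\omega]$ are the mean and the difference quotient of $a_i$ over two opposite edges of the cell. Thus $\|r_i\|^2\le(\omega^2+c^2)\|v\|_A^2$.

Put $\vartheta=(\tilde a_2/\tilde a_1)^{1/2}$ on each cell, and apply (10) to $P=\vartheta G_2Z_1$ and $Q=\vartheta^{-1}G_1Z_2$. The terms in $\xi$ cancel in $P-Q$, so

$$|\langle v,HVv\rangle|-\operatorname{Re}\langle v,HVv\rangle\le\tfrac12\|\vartheta r_1-\vartheta^{-1}r_2\|^2\le2\bar a(\omega^2+c^2)\|v\|_A^2.\qquad∎$$

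Suppose that the coefficients are Lipschitz, so that $\omega$ can be taken independent of $h$, and let $d$ be fixed. There are three consequences.

1. By Theorem 3.1, every $\rho>2\max\{\bar a(\omega^2+c^2),d\}$ gives linear convergence on every mesh.
2. Let $\rho=\tau/h$ with fixed $\tau>0$. For small $h$, Theorem 3.2 applies with $K=O(h^{-1})$ and $K/\rho=O(1)$. For $0<\varepsilon\le\frac12$, we get $D_k\le\varepsilon(D_0+\|e^0\|_A^2)$ after $O(h^{-1}\log(1/\varepsilon))$ iterations from any admissible starting point.
3. If $c=0$ and $\mathcal C=\mathbb R^n_+$, Theorem 3.3 applies, with $\|A\|\ge4h^{-2}$ and $\ell\le2\pi^2\bar a$. Since $K\ge\sqrt{\|A\|/\ell}$, no fixed penalty improves the worst-case order $h^{-1}$. Under (2), Remark 1 gives $K>(\pi^2\bar a h^2)^{-1}$, so at least order $h^{-2}$ iterations are needed in the worst case.

The second conclusion extends to coefficients that are Hölder continuous with exponent $\frac12$. In that case $\omega^2\le\Lambda/h$ for a constant $\Lambda$, and any $\tau>4\bar a\Lambda$ may be used.

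**Example 3.** Let $\Omega_h$ be any nonempty set of interior nodes in Example 2, and let $\phi$ act componentwise. Take

$$\mathcal C=\{u\ge0:\ u_i=0\text{ for }i\notin\Omega_h\}.$$

Then (4) is the five-point NCP on $\Omega_h$. In this version of Algorithm 1 the sweeps run over the whole square, and the projection sets the exterior values to zero. The matrices are unchanged, so conclusions 1 and 2 of Example 2 hold with constants independent of the shape of $\Omega_h$.

## REFERENCES

[1] X. Cai, D. Han and X. Yuan, On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function, *Comput. Optim. Appl.*, 66 (2017), 39–73.

[2] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.*, 155 (2016), 57–79.

[3] W. Deng and W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, *J. Sci. Comput.*, 66 (2016), 889–916.

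[4] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Trans. Automat. Control*, 62 (2017), 532–544.

[5] B. He, F. Ma and X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, *Comput. Optim. Appl.*, 75 (2020), 361–388.

[6] J.-W. He, C.-C. Lei, C.-Y. Shi and S.-W. Vong, An inexact alternating direction method of multipliers for a kind of nonlinear complementarity problems, *Numer. Algebra Control Optim.*, 11 (2021), 353–362.

[7] J. He, H. Zheng and S. Vong, Improved inexact alternating direction methods for a class of nonlinear complementarity problems, *East Asian J. Appl. Math.*, 12 (2022), 125–144.

[8] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, 26 (2016), 57–95.

[9] M. Li, D. Sun and K.-C. Toh, A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block, *Asia-Pac. J. Oper. Res.*, 32 (2015), 1550024.

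[10] M. Li, D. Sun and K.-C. Toh, A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization, *SIAM J. Optim.*, 26 (2016), 922–950.

[11] M. Tao and X. Yuan, Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization, arXiv:1609.07221.

[12] O. B. Widlund, On the rate of convergence of an alternating direction implicit method in a noncommutative case, *Math. Comp.*, 20 (1966), 500–515.

[13] K. Xu and X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396.

[14] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, 6 (1968), 89–108.

[15] J. J. Zhang, J. L. Zhang and W. Z. Ye, An inexact alternating direction method of multipliers for the solution of linear complementarity problems arising from free boundary problems, *Numer. Algor.*, 78 (2018), 895–910.
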